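# The Price of Misspecification Under Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates in binary classification usually rest on two assumptions: very noisy instances are rare, and the Bayes classifier belongs to the concept class. Under Tsybakov noise with exponent $\alpha$, Hanneke, Wang and Xu [HWX26] recently showed that these assumptions give sample complexity $\Theta(v/\epsilon^{2-\alpha})$, where $v=d+\ln(1/\delta)$ and $d$ is the VC dimension.

Suppose that the Bayes classifier departs from a concept in the class at $K$ unknown points. Their theorem, applied to an enlarged class, gives a bound linear in $K$. Their lower bound does not involve $K$.

In this work, we determine the true dependence. For halfspaces and many other classes, and for small $\epsilon$, every learner needs $\Omega\big(v^{1-\alpha/4}(v+K)^{\alpha/4}/\epsilon^{2-\alpha}\big)$ examples to compete with the best concept. At intermediate accuracies a new power, $\epsilon^{-(4-\alpha)/(2+\alpha)}$, appears. A single learner with no tuning parameters matches these bounds at all accuracies, with no logarithmic loss. If the Bayes classifier is only known to lie in a class of VC dimension $K$, the optimal worst-case exponent of $K$ doubles to $\alpha/2$. We also determine, up to a logarithm, the optimal rate for classes of bounded diameter under misspecified Massart noise.

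## 1 Introduction

In PAC learning, a learner receives $n$ independent examples from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$ and returns a classifier $f$. It is compared with a concept class $\mathcal H$ of VC dimension $d$ through the *regret*
$$\mathrm{reg}(f)=\mathrm{er}(f)-\inf_{h\in\mathcal H}\mathrm{er}(h),\qquad \mathrm{er}(f)=\Pr(f(X)\ne Y).$$
Write $v=d+\ln(1/\delta)$. With no assumption on $\mathcal D$, the best regret attainable with probability $1-\delta$ is of order $\sqrt{v/n}$ [VC74, Tal94].

**Well-specified label noise.** Smaller regret is possible when the Bayes classifier lies in $\mathcal H$ and the noise obeys the condition of [MT99, Tsy04]. Massart and Nédélec [MN06] found the rate $(v/n)^{1/(2-\alpha)}$ up to a logarithm, and [HWX26] removed the logarithm. Since that rate is optimal, a natural way to improve the theorem is to weaken its assumptions. We ask how far the assumption on the Bayes classifier can be relaxed.

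**Misspecified classes.** The assumption cannot simply be dropped. The *diameter* of $\mathcal H$ is the largest number of points on which two concepts disagree. Ben-David and Urner [BU14] showed that infinite diameter forces regret $\Omega(n^{-1/2})$, even for deterministic labels. For diameter $K$ and Massart margin $\gamma$, Bousquet and Zhivotovskiy [BZ21] obtained regret $\tilde O(K/(n\gamma))$. For deterministic labels, Ben-David, Hanneke, Mansouri and Shaeiri [BHMS26] found the worst-case rate $\tilde\Theta(d^{2/3}K^{1/3}/n)$. Theirs is the closest result to ours.

Under Tsybakov noise, Lecué [Lec07] gave optimal aggregation rates for finite classes in terms of their approximation error. The model in which labels come from one class and the benchmark is another is the comparative learning of Hu and Peale [HP23].

### 1.1 Our contributions

Let $P$ be the marginal of $X$ and let $\theta(x)=\mathbb E[Y\mid X=x]$. A Bayes classifier is any $f^*$ with $f^*\theta=|\theta|$ almost surely.

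**Definition 1 (Tsybakov noise).** Fix $\alpha\in(0,1)$ and $b\ge1$, and put $\kappa=\alpha/(1-\alpha)$. The distribution $\mathcal D$ satisfies the Tsybakov condition if $P(|\theta|\le t)\le bt^\kappa$ for all $t>0$.

This is the tail condition of [HWX26] with its constant renamed. For a class $\mathcal G$, let $\epsilon^*(\mathcal H,\mathcal G)$ be the infimum of the regret bounds that a learner can guarantee, with probability $1-\delta$ from $n$ examples, over all Tsybakov distributions with a Bayes classifier in $\mathcal G$. Learners may be randomized and improper. The case $\mathcal G=\mathcal H$ is the subject of [HWX26].

Let $\mathcal H^{+K}$ be the class of functions that differ from some concept in $\mathcal H$ on at most $K$ points. Define
$$\Psi(n,v,K)=\min\left\{\sqrt{\frac vn},\ \max\left\{\Big(\frac vn\Big)^{\frac1{2-\alpha}},\ \Big(\frac{v^{1-\alpha/4}K^{\alpha/4}}n\Big)^{\frac1{2-\alpha}},\ \Big(\frac{v^2K^\alpha}{n^{2+\alpha}}\Big)^{\frac1{4-\alpha}}\right\}\right\},$$
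$$\Phi(n,v,K)=\min\left\{\sqrt{\frac vn},\ \Big(\frac{v^{1-\alpha/2}(v+K)^{\alpha/2}}n\Big)^{\frac1{2-\alpha}}\right\}.$$

**Informal Theorem.** *Let $\delta\le1/100$ and $n\ge v$. The following hold up to constants depending only on $(b,\alpha)$.*

1. *Every class of VC dimension $d$ has $\epsilon^*(\mathcal H,\mathcal H^{+K})\lesssim\Psi(n,v,K)$. For halfspaces, among other classes, no learner does better.*
2. *For $K\ge d$, the largest value of $\epsilon^*(\mathcal H,\mathcal G)$ over $\mathrm{VC}(\mathcal H)\le d$ and $\mathrm{VC}(\mathcal G)\le K$ is of order $\Phi(n,v,K)$.*

Thus the bound of [HWX26] survives $K$ exceptional points, for all classes and sample sizes, exactly when $K=O(d+\ln(1/\delta))$. For $K\ge v$ the learning curve has three phases.

| Sample size | Optimal regret |
|---|---|
| $v\le n\le (vK^2)^{1/3}$ | $(v/n)^{1/2}$ |
| $(vK^2)^{1/3}\le n\le K(K/v)^{\kappa/4}$ | $(v^2K^\alpha/n^{2+\alpha})^{1/(4-\alpha)}$ |
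| $n\ge K(K/v)^{\kappa/4}$ | $(v^{1-\alpha/4}K^{\alpha/4}/n)^{1/(2-\alpha)}$ |

The rate $\Psi$ is also worst-case optimal for classes of diameter at most $K$, where $K\ge d$, when the Bayes classifier is arbitrary. Under Massart noise the corresponding rate, capped at $\sqrt{v/n}$ and up to a logarithm, is
$$\frac{v}{n\gamma}+\frac{v^{3/4}K^{1/4}}{n\gamma}+\frac{v^{2/3}K^{1/3}}{n\gamma^{2/3}}.$$
This improves the linear dependence on $K$ in [BZ21] and agrees with [BHMS26] at $\gamma=1$. The fourth-root term dominates under heavy noise and cannot be seen with deterministic labels.

### 1.2 Paper outline

Section 2 fixes notation and Section 3 explains the ideas. Section 4 proves the lower bounds, and Section 5 gives the matching learner. Section 6 lists open questions. The supporting lemmas are proved in Appendices A and B.

## 2 Preliminaries

We adopt the usual measurability conventions and assume that singletons are measurable. Constants, including those hidden by $\lesssim$, depend only on $(b,\alpha)$. In statements about Massart noise they are universal.

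For $B\subseteq\mathcal X$ and $g:\mathcal X\to[-1,1]$, define the *weight* of $B$ and the *gain* of $g$ on $B$ by
$$T(B)=\mathbb E[|\theta(X)|\mathbf 1_B(X)],\qquad G_g(B)=\mathbb E[g(X)Y\mathbf 1_B(X)].$$
For a classifier $f$, put $U(f)=G_f(\mathcal X)=1-2\,\mathrm{er}(f)$. Then
$$\mathrm{er}(f)-\mathrm{er}(f^*)=T(\{f\ne f^*\}),\qquad G_f(B)=T(B)-2T(B\cap\{f\neq f^*\}).\tag{1}$$
A *disagreement region* is a set $\{h\ne h'\}$ with $h,h'\in\mathcal H$.

Direct substitution shows that $\Psi(n,v,K)=\sqrt{v\,\tau_*^\alpha/n}$, where
$$\tau_*(n,v,K)=\min\left\{1,\ \max\left\{\Big(\frac vn\Big)^{\frac1{2-\alpha}},\Big(\frac{\sqrt{vK}}n\Big)^{\frac1{2-\alpha}},\Big(\frac{vK^2}{n^3}\Big)^{\frac1{4-\alpha}}\right\}\right\}.\tag{2}$$
When $K\le v\le n$, the first term attains the maximum. Changing any argument by a constant factor changes $\Psi$ by at most a constant factor.

**Definition 2 (Massart noise).** The distribution has margin $\gamma\in(0,1]$ if $|\theta|\ge\gamma$ almost surely. We write $\epsilon^*_\gamma$ for the analogue of $\epsilon^*$ under this condition, and set
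$$M_\gamma(v,K)=\max\left\{\frac{\sqrt{vK}}{\gamma^2},\Big(\frac{vK^2}{\gamma^4}\Big)^{1/3}\right\},\qquad \Psi_\gamma(n,v,K)=\min\left\{\sqrt{\frac vn},\ \frac{v}{n\gamma}+\frac{\sqrt{vM_\gamma(v,K)}}n\right\}.$$

**Definition 3 (Free blocks).** The class $\mathcal H$ has $s$ *free blocks* of size $m$ if there are disjoint $m$-point sets $I_1,\dots,I_s$, a point $x_0$ outside $I=\bigcup_jI_j$, and concepts $h_\sigma$ for $\sigma\in\{\pm1\}^s$, such that $h_\sigma\equiv\sigma_j$ on $I_j$ and all the $h_\sigma$ agree at $x_0$.

This is the set-shattering of [BU14] with one extra point. Halfspaces in $\mathbb R^{d-1}$ have $d-1$ free blocks of every size: use small neighborhoods of the vertices of a simplex. Also, on the domain $I\cup\{x_0\}$, the class $\{h_\sigma\}$ has VC dimension $s$ and diameter $sm$.

## 3 Technical Overview

This section is informal and is not used in the proofs.

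### 3.1 Where the exponents come from

Spread mass $r$ over $K$ points, grouped into blocks, and give each point margin $\gamma$. The Tsybakov condition permits $r=\gamma^\kappa$. Each block has a hidden sign, and the Bayes label of each point agrees with that sign with probability $(1+\beta)/2$. The signs cannot be recovered if $nr\beta^2\gamma^2\approx v$. Missing them costs about $r\beta\gamma\approx\sqrt{vr/n}$.

This alone gives no lower bound, because an improper learner can recover the loss by predicting individual Bayes labels. Each point is observed about $\lambda=nr/K$ times, which yields an advantage of order $\gamma\min\{\lambda,\sqrt\lambda\}$ at that point. The loss persists while this advantage is below $\beta$. The two branches of the minimum give the two new terms of $\Psi$.

Biased random labels are also used in [BU14, BHMS26], where the difficulty comes from unseen points. In our last phase $\lambda\gg1$, so typical points are seen many times. We must therefore control the posterior of every label.

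A general VC class can do more damage. We build exponentially many candidate Bayes classifiers whose deviations from the block signs are orthogonal. Until $nr\gamma^2\approx K$, the learner gains essentially nothing from those deviations. This gives the exponent $\alpha/2$.

### 3.2 Algorithmic design

The learner chooses two concepts and a third classifier, the *arbiter*, that decides where they disagree. If exceptions carry little of the weight of a disagreement region, some concept is a good arbiter there. Otherwise, at most $K$ points carry much of the weight, and a vote at each point has the advantage computed above.

Voting on the disagreement region of two concepts comes from [BZ21]. Our selection rule mixes the error of an aggregate with the errors of its components, as in $Q$-aggregation [LR14]. To avoid logarithms we use an observation central to [HWX26]: a set of small weight lies mostly in a noisy region of small mass. Here that region appears only in the analysis.

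## 4 Lower Bounds under Misspecification

Throughout this section $\delta\le1/100$, $s\ge1$ and $w=s+\ln(1/\delta)$. Set $c_0=2^{-17}$.

**Theorem 1.** *Suppose that $\mathcal H$ has $s$ free blocks of size $\max\{1,\lfloor K/s\rfloor\}$.*

1. *If $n\ge w$, then $\epsilon^*(\mathcal H,\mathcal H^{+K})\gtrsim\Psi(n,w,K)$.*
2. *If $n\ge w/\gamma^2$ and $K\ge w/c_0^2$, then $\epsilon_\gamma^*(\mathcal H,\mathcal H^{+K})\gtrsim\Psi_\gamma(n,w,K)$.*

**Theorem 2.** *For all integers $K\ge s\ge1$ there are finite classes $\mathcal H\subseteq\mathcal G$, with $\mathrm{VC}(\mathcal H)=s$ and $\mathrm{VC}(\mathcal G)\le K$, such that $\epsilon^*(\mathcal H,\mathcal G)\gtrsim\Phi(n,w,K)$ for all $n\ge w$.*

All our distributions give mass $r/s$ to each block and mass $1-r$ to $x_0$. The label at $x_0$ is always $h_\sigma(x_0)$, and $|\theta|=\gamma$ on $I$. For every $t\in(0,1]$, the choice
$$r=t^\alpha,\qquad\gamma=t^{1-\alpha}\tag{3}$$
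gives $r=\gamma^\kappa$, so Definition 1 holds with $b=1$.

For a classifier $f$, let $\bar f\in[-1,1]^s$ list its $P$-averages over the blocks. Since $h_\sigma$ never errs at $x_0$,
$$\mathrm{reg}(f)\ge\tfrac12\mathbb E[\theta\,(h_\sigma-f)\mathbf 1_I],\qquad \mathbb E[h_\sigma(h_\sigma-f)\mathbf 1_I]=r\big(1-\langle\sigma,\bar f\rangle/s\big).\tag{4}$$
We draw $\mathcal D$ at random and show that the regret is large with overall probability greater than $\delta$. The same is then true for some fixed $\mathcal D$. The next two lemmas are proved in Appendix A.

**Lemma 1 (Hidden signs).** *Let $\sigma$ be uniform on $\{\pm1\}^s$ and let $S\sim Q_\sigma$. Suppose each $Q_\sigma$ has a positive density $\Lambda_\sigma$ with respect to a law $Q_0$, and*
$$\mathbb E_0\Lambda_\sigma^2\le e^{w/32},\qquad\mathbb E_0\Lambda_\sigma^{-1}\le e^{w/32}.$$
*Let $\Omega$ have probability at least $0.9$ under $Q_0$ and under every $Q_\sigma$. Then every randomized statistic $\bar f(S)\in[-1,1]^s$ satisfies*
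$$\Pr\big(S\in\Omega,\ \langle\sigma,\bar f\rangle\le s/2\big)\ge4\delta.$$
*The moment conditions hold for $n$ examples with $\theta=\zeta h_\sigma$ on $I$, provided $\zeta\le1/2$ and $nr\zeta^2\le w/128$.*

**Lemma 2 (Hiding the signs behind exceptions).** *Let $K\ge s$, let $\mathcal H$ be as in Theorem 1, and let $r,\gamma\in(0,1]$ satisfy*
$$w/\gamma^2\le nr\le c_0M_\gamma(w,K).\tag{5}$$
*For every learner there is a distribution of the above form, with a Bayes classifier in $\mathcal H^{+K}$, under which the regret is at least $\frac1{100}\sqrt{wr/n}$ with probability at least $2\delta$.*

**Proof of Theorem 1.** First take $\theta=\gamma h_\sigma$ on $I$, using (3) with
$$t=\min\{2^{-7},2^{-1/(1-\alpha)}\}\,(w/n)^{1/(2-\alpha)}.$$
Then $\gamma\le1/2$ and $nr\gamma^2\le w/128$. By Lemma 1 and (4), the regret is at least $r\gamma/4=t/4$ with probability at least $4\delta$. This recovers the known well-specified bound
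$$\epsilon^*(\mathcal H,\mathcal H)\gtrsim(w/n)^{1/(2-\alpha)}.\tag{6}$$
It proves part 1 when $c_0^2K<w$.

If $c_0^2K\ge w$, use (3) with $t=\tau_*(n,w,c_0^2K)$. By (2) we have $nt^{2-\alpha}\ge w$, and at least one of
$$nt^{2-\alpha}\le c_0\sqrt{wK},\qquad n^3t^{4-\alpha}\le c_0^4wK^2$$
holds. Since $t^{2-\alpha}=r\gamma^2$ and $t^{4-\alpha}=r^3\gamma^4$, condition (5) follows. Lemma 2 gives regret at least $\Psi(n,w,c_0^2K)/100\gtrsim\Psi(n,w,K)$.

For part 2, apply Lemma 2 with $r=\min\{1,c_0M_\gamma(w,K)/n\}$. The left inequality of (5) holds because $nr\gamma^2\ge\min\{n\gamma^2,c_0\sqrt{wK}\}\ge w$. Since $M_\gamma(w,K)\ge w/\gamma^2$, we have $\sqrt{wr/n}\gtrsim\Psi_\gamma(n,w,K)$. ∎

**Proof of Theorem 2.** Let $L=2^{K-s}-1$ and $\mathcal J=\{\pm1\}^s\times[L]$. The domain consists of $x_0$ and the blocks $I_j=\{j\}\times\{\pm1\}^{\mathcal J}$ for $j\in[s]$. Define
$$h_\sigma(j,z)=\sigma_j,\qquad g_{\sigma,l}(j,z)=z_{\sigma,l},$$
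with all functions equal to $1$ at $x_0$. Let $\mathcal H=\{h_\sigma\}$ and $\mathcal G=\mathcal H\cup\{g_{\sigma,l}\}$. Then $|\mathcal G|\le2^K$, so $\mathrm{VC}(\mathcal G)\le K$.

If $K<1000w$, the claim follows from (6). Otherwise use (3) with $t=\min\{1,(K/(4n))^{1/(2-\alpha)}\}$, so that $w\le nr\gamma^2\le K/4$. Define $\beta$ by $nr\gamma^2\beta^2=w/128$. Then $1/(32K)\le\beta^2\le1/4$.

Within block $j$, let the coordinates $z_{\sigma,l}$ be independent with means $\beta\sigma_j$. This specifies a single marginal $P$. Draw $(\sigma,l)$ uniformly and set $\theta=\gamma g_{\sigma,l}$ on $I$.

For fixed $\sigma$, the functions $\phi_l=(g_{\sigma,l}-\beta h_\sigma)\mathbf 1_I$ are orthogonal in $L_2(P)$, with squared norm $r(1-\beta^2)$. Let $R_\sigma$ be the auxiliary distribution with the same marginal and with $\theta=\gamma\beta h_\sigma$ on $I$. The density of one true example with respect to $R_\sigma$ is
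$$\ell_l=1+\frac{\gamma y\phi_l}{1+\gamma\beta yh_\sigma}.$$
Summing over $y$ gives
$$\mathbb E_{R_\sigma}[\ell_l\ell_{l'}]=1+\frac{\gamma^2\langle\phi_l,\phi_{l'}\rangle}{1-\gamma^2\beta^2}.$$
This equals $1$ for $l\ne l'$ and is at most $1+r\gamma^2$ for $l=l'$. The densities of the whole sample therefore have cross moments $1$ and second moments at most $e^{K/4}$.

Put $\eta=\sqrt{e^{K/4}/L}$. By the standard second-moment calculation, the sample law averaged over $l$ has $\chi^2$-divergence at most $\eta^2$ from $R_\sigma^n$. Their total variation distance is at most $\eta$. Lemma 1 applies to $R_\sigma^n$ with $\zeta=\gamma\beta$, so the learner's output $f$ satisfies
$$\Pr(\langle\sigma,\bar f\rangle\le s/2)\ge4\delta-\eta.$$

Call $l$ *exposed* if $|\langle\phi_l,h_\sigma-f\rangle|>\beta r/4$. Bessel's inequality gives $\sum_l\langle\phi_l,h_\sigma-f\rangle^2\le4r^2$, so at most $64/\beta^2$ indices are exposed. If the sample came from $R_\sigma^n$, independently of $l$, then $l$ would be exposed with probability at most $64/(\beta^2L)$. By Cauchy–Schwarz, its true probability of exposure is at most $8\eta/\beta$.

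Since $L\ge2^{K/2}$ and $K\ge1000w$,
$$(1+8/\beta)\,\eta\le50\sqrt K\,e^{-K/25}\le\delta.$$
Hence, with probability at least $3\delta$, we have $\langle\sigma,\bar f\rangle\le s/2$ and $l$ is not exposed. On this event (4) gives
$$\mathrm{reg}(f)\ge\frac\gamma2\Big(\frac{\beta r}2-\frac{\beta r}4\Big)=\frac18\sqrt{\frac{wr}{128n}}\gtrsim\Phi(n,w,K).\qquad∎$$

## 5 An Optimal Learner under Misspecification

We give the learner $2n$ examples, which affects only constants. Hats on $\mathrm{er}$, $U$ and $G$ denote empirical averages over the second half of the sample.

> **Algorithm 1 (ARBITER).** The input is $\mathcal H$ and independent samples $S_1,S_2$ of size $n$.
>
> 1. Draw $n'\sim\mathrm{Poisson}(n/2)$ and keep the first $\min\{n',n\}$ examples of $S_1$. Let $\nu(x)\in\{-1,0,1\}$ be the sign of the sum of the kept labels at $x$. Obtain $g^+$ and $g^-$ from $\nu$ by replacing $0$ with $+1$ and $-1$ respectively. Set $\mathcal T=\{g^+,g^-\}$.
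> 2. Choose $h_1,h_2\in\mathcal H$ and $g\in\mathcal H\cup\mathcal T$ to minimize
> $$2\,\widehat{\mathrm{er}}(\mathrm{Maj}(h_1,h_2,g))+\widehat{\mathrm{er}}(h_1)+\widehat{\mathrm{er}}(h_2).$$
> 3. Return $\hat f=\mathrm{Maj}(h_1,h_2,g)$.

The algorithm uses none of $b,\alpha,\gamma,K,\delta$.

**Theorem 3.** *Let $\mathrm{VC}(\mathcal H)\le d$, where $1\le d\le n$, and let $\delta\in(0,1)$. In parts 1 and 2, assume that $f^*\in\mathcal H^{+K}$ or that $\mathcal H$ has diameter at most $K$. Each bound holds with probability at least $1-\delta$.*

1. *Under Tsybakov noise, $\mathrm{reg}(\hat f)\lesssim\Psi(n,v,K)$, with $v=d+\ln(1/\delta)$.*
2. *Under Massart noise, $\mathrm{reg}(\hat f)\lesssim\Psi_\gamma(n,v,K)$, with $v=d\ln(en/d)+\ln(1/\delta)$.*
3. *Under Tsybakov noise, suppose instead that $f^*\in\mathcal G$, where $\mathrm{VC}(\mathcal G)\le K$ and $K\geq1$. Replace step 1 by $\mathcal T=\{\hat g\}$, where $\hat g$ is the output of Algorithm 1 for the class $\mathcal G$ on the two halves of $S_1$. Then $\mathrm{reg}(\hat f)\lesssim\Phi(n,v,K)$, with $v=d+\ln(1/\delta)$.*

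**Remark.** The learner of [HWX26] is proper, but one exception can already rule out proper fast rates. Take two points, both labeled $+1$, with masses $(1\pm c/\sqrt n)/2$, and two concepts that each err on a different point. A proper learner must identify the heavier point, and so has regret $\Omega(n^{-1/2})$ with constant probability. This phenomenon was observed in [BU14].

We treat the two noise models together, with $v$ as specified in Theorem 3. A *scale* is a pair $(\tau,r)$ of positive numbers, with $r=\tau^\alpha$ under Tsybakov noise and $r=\tau/\gamma$ under Massart noise, such that
$$r\le1\qquad\text{and}\qquad\rho:=\sqrt{vr/n}\le\tau.$$
Since $\tau\le r$, every scale has $r\ge v/n$ and $\rho\ge v/n$. The following lemmas, proved in Appendix A, hold at every scale with the same constants.

**Lemma 3 (Selection).** *Condition on $S_1$. With probability at least $1-\delta$, we have $\mathrm{reg}(\hat f)\lesssim\sqrt{v/n}$. Moreover, there is a constant $C_1$ with the following property. Suppose every disagreement region $A$ with $T(A)>\tau$ admits $g\in\mathcal H\cup\mathcal T$ with*
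$$G_g(A)\ge C_1(\rho/\tau)\,T(A).\tag{7}$$
*Then $\mathrm{reg}(\hat f)\lesssim\rho$ with probability at least $1-\delta/3$.*

**Lemma 4 (Good arbiters exist).** *In the setting of part 1 or 2, suppose $n\ge12v$. Let*
$$\omega=\min\big\{1,\ \tau\sqrt{n/(Kr)},\ n\tau/K\big\},$$
*with $\omega=1$ if $K=0$. There are constants $c_1,C_2>0$ such that, with probability at least $1-2\delta/3$, every disagreement region $A$ with $T(A)>\tau$ admits $g\in\mathcal H\cup\mathcal T$ with*
$$G_g(A)\ge(c_1\omega-C_2\rho/\tau)\,T(A).$$

**Proof of Theorem 3.** Let $C\ge12$ be a large constant. In part 1 take $\tau=C\tau_*(n,v,K)$. In part 2 take $r=C\max\{v/\gamma^2,M_\gamma(v,K)\}/n$. If the resulting $r$ exceeds $1$, the claimed rate is $\gtrsim\sqrt{v/n}$, and the first statement of Lemma 3 suffices.

Otherwise $n\ge Cv$. The ratios of $\rho/\tau$ to the three terms defining $\omega$ are
$$\sqrt{\frac{vr}{n\tau^2}},\qquad\frac{r\sqrt{vK}}{n\tau^2},\qquad\sqrt{\frac{vK^2r}{n^3\tau^4}}.$$
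By (2), or by the definition of $M_\gamma$, each is at most $C^{-1/2}$. Thus $(\tau,r)$ is a scale, and $(C_1+C_2)\rho/\tau\le c_1\omega$ once $C$ is large enough. Lemma 4 gives (7), and Lemma 3 gives regret $O(\rho)$, which is the claimed rate.

For part 3, take $\tau=C((K+v)/n)^{1/(2-\alpha)}$. As before, we may assume $\tau\le1$, and then $\rho/\tau\le C^{-1/2}$. Apply part 1 to $\mathcal G$, with no exceptions and confidence $\delta/3$. By (1), for large $C$ it gives $T(\{\hat g\ne f^*\})\le\tau/4$. By (1) again, $G_{\hat g}(A)\ge T(A)/2$ whenever $T(A)>\tau$. So (7) holds for large $C$, and Lemma 3 finishes the proof. ∎

Theorems 1–3 prove the Informal Theorem. They also give the rate of each individual class up to factors depending on $d$.

**Corollary 4.** *Let $|\mathcal H|\ge3$, $\mathrm{VC}(\mathcal H)=d$ and $K'=\min\{K,\mathrm{diam}(\mathcal H)\}$. For $\delta\le1/100$ and $n\ge d+\ln(1/\delta)$,*
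$$\Psi\big(n,1+\ln(1/\delta),K'\big)\lesssim\epsilon^*(\mathcal H,\mathcal H^{+K})\lesssim\Psi\big(n,d+\ln(1/\delta),K'\big).$$

*Proof.* The upper bound is Theorem 3. For the lower bound, choose two distinct concepts that differ on at least $K'$ points. If they agree nowhere, any third concept agrees with each of them somewhere and differs from one of them on at least $K'/2$ points. In either case there is one free block of size $\max\{1,\lceil K'/2\rceil\}$. Apply Theorem 1 with $\lceil K'/2\rceil$ exceptions. ∎

## 6 Conclusion and Future Works

The optimal Tsybakov rate tolerates on the order of $d+\ln(1/\delta)$ exceptional points. Beyond that, the sample complexity at small $\epsilon$ grows as $K^{\alpha/4}$. When the Bayes classifier ranges over a worst-case class of VC dimension $K$, it grows as $K^{\alpha/2}$.

Three questions remain. First, the dependence on $d$ is sharp for classes with $\Omega(d)$ free blocks, and we do not know it for every class. Second, a logarithmic gap remains under Massart noise. Third, for natural pairs, such as halfspaces on a few coordinates inside halfspaces on many, we do not know the exponent of $K$.

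## A Omitted Proofs in Sections 4 and 5

**Proof of Lemma 1.** Let $\Pr_0$ be the joint law in which $S\sim Q_0$ is independent of $\sigma$. For any event $E$, Cauchy–Schwarz gives
$$e^{-w/32}\,{\Pr}_0(E)^2\le\Pr(E)\le e^{w/64}\,{\Pr}_0(E)^{1/2}.$$

Suppose $s\le7\ln(1/\delta)$. By symmetry of $\sigma$, the event in the lemma has $\Pr_0$-probability at least $0.4$. Its true probability is therefore at least $0.16\,\delta^{1/4}\ge4\delta$.

Otherwise $s>32$ and $w\le8s/7$. Hoeffding's inequality gives $\Pr_0(\langle\sigma,\bar f\rangle>s/2)\le e^{-s/8}$. The true probability of this event is at most $e^{s/56-s/16}<1/2$. So the event in the lemma has probability at least $0.4\ge4\delta$.

For the last claim, let $Q_0$ use fair labels on $I$. One example has density $1+\zeta yh_\sigma\mathbf 1_I$. Its second and inverse moments are at most $1+2r\zeta^2$, and $(1+2r\zeta^2)^n\le e^{w/32}$. ∎

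**Proof of Lemma 2.** Let $N=|I|=s\lfloor K/s\rfloor\in[K/2,K]$, and give each point of $I$ mass $r/N$. Put $\lambda=nr/N$, and define $\beta$ by $nr\gamma^2\beta^2=w/128$. We claim that
$$\beta\le\tfrac12,\qquad\beta^2N\ge512,\qquad\gamma\min\{\lambda,\sqrt\lambda\}\le\beta/320.\tag{8}$$
The first inequality follows from $nr\gamma^2\ge w$. The second follows from $nr\gamma^2\le c_0wK$, which is implied by (5). For the third,
$$\frac{\gamma\sqrt\lambda}\beta\le\frac{16\,nr\gamma^2}{\sqrt{wK}},\qquad\frac{\gamma\lambda}\beta\le23\sqrt{\frac{(nr)^3\gamma^4}{wK^2}},$$
and (5) makes one of these at most $23c_0$.

*The prior.* Draw $\sigma$ uniformly. Then draw independent signs $\xi_x$, $x\in I$, with means $\beta h_\sigma(x)$, and set $\theta(x)=\gamma\xi_x$. There is a Bayes classifier that differs from $h_\sigma$ on at most $N\le K$ points. Let $Q_\sigma$ be the law of the sample given $\sigma$, and let $Q_0$ be its law when the $\xi_x$ are fair.

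*The likelihood.* If $x\in I$ appears $k_x$ times with labels $y_1,\dots,y_{k_x}$, put
$$\pi_\pm=\prod_i\frac{1\pm\gamma y_i}2,\qquad u_x=\frac{\pi_+-\pi_-}{\pi_++\pi_-}.$$
Then $\Lambda_\sigma=\prod_{x\in I}(1+\beta h_\sigma(x)u_x)$. Under $Q_0$, conditionally on the unlabeled sample, the $u_x$ are independent and symmetric. Under the same conditioning,
$$\mathbb E_0\sqrt{1-u_x^2}=\sum_{y_1,\dots,y_{k_x}}\sqrt{\pi_+\pi_-}=(1-\gamma^2)^{k_x/2}.$$
Jensen's inequality therefore gives
$$\mathbb E_0[u_x^2\mid k_x]\le1-(1-\gamma^2)^{k_x}\le k_x\gamma^2.\tag{9}$$
By symmetry and $\beta\le1/2$, the conditional second and inverse moments of the factor at $x$ are at most $1+2\beta^2\gamma^2k_x$. Since $\sum_xk_x$ is $\mathrm{Binomial}(n,r)$, both $\mathbb E_0\Lambda_\sigma^2$ and $\mathbb E_0\Lambda_\sigma^{-1}$ are at most
$$\exp\big(nr(e^{2\beta^2\gamma^2}-1)\big)\le e^{4nr\beta^2\gamma^2}=e^{w/32}.$$

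Let $\Omega=\{\sum_x|u_x|\le\beta N/32\}$. By (9),
$$\mathbb E_0|u_x|\le\gamma\,\mathbb E\sqrt{k_x}\le\gamma\min\{\lambda,\sqrt\lambda\}.$$
Markov's inequality and (8) give $Q_0(\Omega)\ge0.9$. By symmetry, $\mathbb E_0[\Lambda_\sigma\mid(|u_x|)_x]=1$, so $Q_\sigma(\Omega)=Q_0(\Omega)$. Lemma 1 now shows that, with probability at least $4\delta$, the event $\Omega$ holds and the output $f$ has $\langle\sigma,\bar f\rangle\le s/2$.

*The regret.* Condition on any values of $\sigma$, the sample and the learner's randomness for which these two events hold. The $\xi_x$ remain independent, with means
$$\mu_x=\frac{\beta h_\sigma(x)+u_x}{1+\beta h_\sigma(x)u_x},\qquad\text{so that}\qquad|\mu_x-\beta h_\sigma(x)|\le2|u_x|.$$
With $z_x=h_\sigma(x)-f(x)\in[-2,2]$, write
$$\sum_x\xi_xz_x=\beta\sum_xh_\sigma(x)z_x+\sum_x(\mu_x-\beta h_\sigma(x))z_x+\sum_x(\xi_x-\mu_x)z_x.$$
The first term is at least $\beta N/2$ by (4). The second is at least $-\beta N/8$ on $\Omega$. The third is centered and has variance at most $4N$. By Chebyshev's inequality and (8), it is at least $-\beta N/8$ with probability at least $1/2$.

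Thus, with overall probability at least $2\delta$,
$$\mathrm{reg}(f)\ge\frac{r\gamma}{2N}\cdot\frac{\beta N}4=\frac18\sqrt{\frac{wr}{128n}}\ge\frac1{100}\sqrt{\frac{wr}n}.\qquad∎$$

**Proof of Lemma 3.** Step 2 maximizes $J(h,h',g)=2\hat U(\mathrm{Maj}(h,h',g))+\hat U(h)+\hat U(h')$. Since $\mathrm{Maj}(h,h',g)=\frac{h+h'}2+g\mathbf 1_{\{h\ne h'\}}$,
$$J(h,h',g)=2\hat U(h)+2\hat U(h')+2\hat G_g(\{h\ne h'\}).$$
Fix any $h_0\in\mathcal H$. For $i=1,2$, put $A_i=\{h_i\ne h_0\}$ and $\Gamma_i=\max_{g'\in\mathcal H\cup\mathcal T}\hat G_{g'}(A_i)$. We have $\Gamma_i\ge0$, because $h_i=-h_0$ on $A_i$.

The maximum of $J$ is at least $2\hat U(h_i)+2\hat U(h_0)+2\Gamma_i$ for each $i$. Averaging over $i$ and cancelling $\hat U(h_1)+\hat U(h_2)$ gives
$$\hat U(\hat f)-\hat U(h_0)\ge\tfrac12(\Gamma_1+\Gamma_2)\ge0.\tag{10}$$

Let $\mathcal B$ be the class of sets defined by Boolean functions of four members of $\mathcal H\cup\mathcal T$. By Sauer's lemma it has VC dimension $O(d)$. The first statement follows from (10) and (F2) in Appendix B.

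For the second statement, apply Lemma 7 in Appendix B to $Z(B)=\hat G_1(B)-G_1(B)$. Its tail hypothesis is Bernstein's inequality, and its deterministic hypothesis follows from $|Y|=1$. Splitting a set $B$ according to the sign of a classifier $g'$ gives
$$|\hat G_{g'}(B)-G_{g'}(B)|\le2C_0\rho\max\{1,T(B)/\tau\}$$
whenever both parts belong to $\mathcal B$. This covers every use below.

Let $q_i=\max\{1,T(A_i)/\tau\}$ and $B=\{\hat f\ne h_0\}\subseteq A_1\cup A_2$. We have $U(\hat f)-U(h_0)=2G_{\hat f}(B)$, and likewise for empirical averages. Hence (10) yields
$$U(h_0)-U(\hat f)\le\sum_{i=1}^2\big(4C_0\rho q_i-\Gamma_i/2\big).$$
If $q_i=1$, the summand is at most $4C_0\rho$. If $q_i>1$, then (7) with $C_1=10C_0$ gives $\Gamma_i\ge8C_0\rho q_i$, and the summand is nonpositive. So $\mathrm{er}(\hat f)-\mathrm{er}(h_0)\le4C_0\rho$, simultaneously for all $h_0$. ∎

The proof of Lemma 4 needs two facts about the vote at one point.

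**Lemma 5.** *Let $R=N_+-N_-$, where $N_\pm$ are independent Poisson variables with means $\lambda(1\pm t)/2$, $\lambda>0$ and $t\in[0,1]$. Then*
$$\mathbb E\,\mathrm{sign}(R)\gtrsim\min\{1,t\sqrt\lambda,t\lambda\},\qquad\Pr(R\le0)\le e^{-\lambda t^2/2}.$$

*Proof.* By continuity assume $t<1$. Since $\Pr(R=k)/\Pr(R=-k)=\big(\frac{1+t}{1-t}\big)^k$,
$$\mathbb E\,\mathrm{sign}(R)=\mathbb E\tanh(|R|\operatorname{artanh}t)\ge\tfrac12\mathbb E\min\{1,t|R|\}.$$
If $\lambda\le1$, then $\Pr(|R|=1)\ge\lambda/e$.

If $\lambda>1$, note that the odd cumulants of $R$ equal $\lambda t$ and the even ones equal $\lambda$. Hence $\mathbb ER^2\ge\lambda$ and $\mathbb ER^4\le5(\mathbb ER^2)^2$. The Paley–Zygmund inequality gives $\Pr(R^2\ge\lambda/2)\ge1/20$. The first claim follows in both cases.

For the second claim, $\inf_{a\ge0}\mathbb Ee^{-aR}=e^{-\lambda(1-\sqrt{1-t^2})}\le e^{-\lambda t^2/2}$. ∎

**Proof of Lemma 4.** We have $\Pr(n'>n)\le e^{-n/6}\le\delta/3$. At this cost we may analyze $\nu$ as if all $n'$ examples were available. The label counts at the atoms of $P$ are then independent Poisson variables.

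For an atom $x$, write $p_x=P(\{x\})$ and $t_x=|\theta(x)|$. Lemma 5 describes $\nu(x)f^*(x)$, with $\lambda_x=np_x/2$. Since $\nu$ has finite support, only atoms contribute to $G_\nu$.

*Fluctuations.* The variable $L_x=p_xt_x(1-\nu(x)f^*(x))$ lies in $[0,2p_xt_x]$. It is nonzero with probability at most $e^{-\lambda_xt_x^2/2}$. Hence
$$\Pr(L_x\ge z)\le e^{-nz^2/(16p_x)}\qquad\text{for all }z>0.$$
So $L_x-\mathbb EL_x$ is sub-Gaussian with variance proxy $O(p_x/n)$.

Put $Z(B)=G_\nu(B)-\mathbb EG_\nu(B)$. By independence, $Z(B)-Z(B')$ is sub-Gaussian with variance proxy $O(P(B\triangle B')/n)$. Its absolute value is at most $2P(B\triangle B')$. By Lemma 7, with probability at least $1-\delta/3$, every disagreement region with $T(A)>\tau$ satisfies
$$G_\nu(A)\ge\mathbb EG_\nu(A)-C_2(\rho/\tau)T(A).\tag{11}$$

*The mean.* Fix such a region $A$. Under either assumption of Theorem 3, some $h\in\mathcal H$ has $|F|\le K$, where $F=A\cap\{h\ne f^*\}$. If $T(F)<T(A)/4$, then $G_h(A)\ge T(A)/2$ by (1), and we take $g=h$.

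Otherwise $T(F)\ge T(A)/4$. Lemma 6(a) gives $P(A)\le2br\,T(A)/\tau$. Remove from $F$ the points with $t_x<\tau/(32br)$, and then those with $p_xt_x<\tau/(16K)$. Each removal costs weight at most $T(A)/16$, so weight at least $T(A)/8$ remains. Every remaining point satisfies
$$t_x\lambda_x\gtrsim n\tau/K,\qquad t_x^2\lambda_x\gtrsim n\tau^2/(Kr).$$
By Lemma 5, it contributes $\gtrsim\omega p_xt_x$ to $\mathbb EG_\nu(A)$, and all other contributions are nonnegative. Thus $\mathbb EG_\nu(A)\gtrsim\omega T(A)$.

Finally, $\nu=(g^++g^-)/2$, so one of $g^\pm$ has gain at least $G_\nu(A)$ on $A$. Combining this with (11) proves the lemma. ∎

## B Concentration Inequalities

We use two standard facts about a class of sets of VC dimension at most $V$, where $V\ge1$. Here $P_n$ is the empirical measure of $n$ independent points.

* **(F1)** [Hau95] Under any probability measure, a subfamily whose pairwise symmetric differences have measure greater than $\varepsilon\in(0,1]$ has at most $e(V+1)(2e/\varepsilon)^V$ members.
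* **(F2)** [VC74, Tal94] For $n\ge V$, with probability at least $1-\delta$, every set $B$ in the class satisfies
$$|P_n(B)-P(B)|\lesssim\sqrt{\frac{V+\ln(1/\delta)}n},\qquad P_n(B)\le2P(B)+O\Big(\frac{V\ln(en/V)+\ln(1/\delta)}n\Big).$$

Fix a scale $(\tau,r)$ and a class $\mathcal B$ of VC dimension $O(d)$ that contains $\emptyset$. For $j\ge0$, let $\mathcal B_j=\{B\in\mathcal B:T(B)\le2^j\tau\}$. Let $k_*=\lceil\log_2(nr/v)\rceil$. Under Massart noise, set $b=1$.

**Lemma 6 (Local entropy).**

* (a) *Every set $B$ satisfies $P(B)\le br+rT(B)/\tau$.*
* (b) *For $0\le k\le k_*$, the class $\mathcal B_j$ contains a $2^{-k}r$-net for the distance $P(B\triangle B')$, of log-cardinality $O(v(1+j+k))$.*
* (c) *We have $d\ln(en/d)/n\lesssim\rho$.*

*Proof.* Under Massart noise, (a) follows from $P(B)\le T(B)/\gamma$. Part (b) follows from (F1), because $2^{-k}r\ge v/(2n)$ and $v\ge d\ln(en/d)$. Part (c) follows from $\rho\ge v/n$.

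Now assume Tsybakov noise. For every $t>0$ we have $P(B)\le bt^\kappa+T(B)/t$. Taking $t=\tau^{1-\alpha}$ proves (a).

For (b), let $\Delta=\{|\theta|\le2^{j+k+2}\tau^{1-\alpha}\}$. Then
$$P(\Delta)\le b\,2^{\kappa(j+k+2)}r,\qquad P(B\setminus\Delta)\le2^{-k-2}r\quad\text{for all }B\in\mathcal B_j.$$
A $2^{-k}r$-separated subfamily of $\mathcal B_j$ therefore remains $2^{-k-1}r$-separated inside $\Delta$. If it has more than one member, then $P(\Delta)>0$, and under $P(\cdot\mid\Delta)$ its separation exceeds $2^{-k-1-\kappa(j+k+2)}/b$. By (F1), its log-cardinality is $O(d(1+j+k))$. A maximal such subfamily is a net.

For (c), the condition $\rho\le\tau$ means $\tau\ge(v/n)^{1/(2-\alpha)}$. Thus $\rho\ge(d/n)^{1/(2-\alpha)}\gtrsim(d/n)\ln(en/d)$, since $\alpha<1$. ∎

**Lemma 7 (Uniform deviations in terms of weight).** *Let $Z$ be a random function on $\mathcal B$ with $Z(\emptyset)=0$. Suppose that, for a constant $C$, all $B,B'\in\mathcal B$ and all $x\ge1$,*
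$$\Pr\Big(|Z(B)-Z(B')|>C\sqrt{P(B\triangle B')x/n}+Cx/n\Big)\le2e^{-x}.$$
*Suppose also that $|Z(B)-Z(B')|\le2P(B\triangle B')+P_n(B\triangle B')$ always holds. Then there is a constant $C_0$ such that, with probability at least $1-\delta/3$,*
$$|Z(B)|\le C_0\,\rho\max\{1,T(B)/\tau\}\qquad\text{for all }B\in\mathcal B.$$

*Proof.* For $B\in\mathcal B_j$, let $B_k$ be a nearest member of the net in Lemma 6(b), and let $B_{-1}=\emptyset$. Then $P(B_0)\lesssim2^jr$, and $P(B_k\triangle B_{k-1})\le3\cdot2^{-k}r$ for $k\ge1$.

Apply the tail hypothesis to every possible pair $(B_k,B_{k-1})$, with $x=C'v(1+j+k)$. For a large constant $C'$, the failure probabilities sum to at most $\delta/6$ over all pairs, all $j\ge0$ and all $k\le k_*$. Outside this failure event,
$$|Z(B_{k_*})|\lesssim\rho\sqrt{2^j(1+j)}+\rho\sum_{k\ge1}\sqrt{2^{-k}(1+j+k)}+\frac vn\sum_{k=0}^{k_*}(1+j+k)\lesssim2^j\rho.$$
The last step uses $(1+k_*)^2\lesssim\sqrt{nr/v}$.

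It remains to compare $B$ with $B_{k_*}$, for which $P(B\triangle B_{k_*})\le v/n$. Symmetric differences of members of $\mathcal B$ form a class of VC dimension $O(d)$. By the deterministic hypothesis, (F2) at confidence $\delta/6$, and Lemma 6(c), we have uniformly
$$|Z(B)-Z(B_{k_*})|\lesssim\frac{v+d\ln(en/d)}n\lesssim\rho.$$
Taking the least $j$ with $B\in\mathcal B_j$ completes the proof. ∎
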